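# Reductions of Distributions and the Decidability of Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reductions of distributions were introduced to speed up the verification of decomposability. We show that they also mark the boundary of decidable synthesis. Fix a non-empty set $\mathcal P$ of distributions of an alphabet, and ask whether some language between two given regular languages is decomposable with respect to every member of $\mathcal P$. We prove that this problem is decidable if and only if $\mathcal P$ defines the same decomposable languages as its meet, that is, $\mathcal P$ is a reduction apart from the size requirements. For every other $\mathcal P$, some regular language has a non-recursive least decomposable superlanguage. If all languages are required to be prefix-closed, the problem is decidable if and only if $\mathcal P$ and its meet agree on prefix-closed languages. This condition is strictly weaker, and we characterize it. Both conditions are decidable, and both classifications remain true if the solution must be regular.

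## I. Introduction

A distribution of an alphabet specifies the events in which each component of a system takes part. A language is *decomposable* with respect to it if the language can be recovered from its projections by synchronous product [3], [4]. Lin, Ware, Su and Wonham [2] proposed to replace one distribution by an equivalent set of smaller ones, called a *reduction*. Lin, Masopust, Wonham and Su [1] proved that distributions form a lattice, and that a set can be a reduction only of its meet. They also exhibited sets with the correct meet that are not reductions.

These works concern verification, and verification against any set of distributions is decidable, one member at a time. Suppose instead that a specification fails the test and has to be enlarged, within a legal bound, until it can be implemented on all the distributions in the set. Repairing it for one distribution may spoil it for another. This suggests two problems, which appear not to have been considered.

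1. For which sets of distributions can one decide whether a commonly decomposable language lies between two given regular languages?
2. What is the answer for prefix-closed languages, the usual setting of supervisory control?

We solve both problems for every set of distributions.

- The first problem is decidable exactly when the set is equivalent to its meet (Theorem 9). In that case a bounded number of repairs suffices. Otherwise the repairs of some regular language converge to a non-recursive language.
- The second problem is decidable exactly when the equivalence holds on prefix-closed languages (Theorem 13). We give an effective criterion for this, based on the blocks of the dependence graph.

The closest earlier result is due to Sagiv [5]. He showed that typed Horn rules over one relation, which include join dependencies, can be evaluated without recursion exactly when they are equivalent to a single join dependency. This is the relational form of the equivalence of conditions 1) and 2) in Theorem 9. It does not address whether an unbounded iteration preserves regularity or decidability. Undecidability is known for other decentralized problems [7], [8]. In particular, Berwanger and van den Bogaard [9] obtain it from chains of plays that two observers alternately cannot distinguish. We use such chains too. Here they must be found in *every* set that is not equivalent to its meet, and encoded without adding any event to the alphabet.

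Section II fixes notation, and Section III develops the relational tools. Sections IV and V treat arbitrary and prefix-closed languages, respectively. Section VI concludes.

## II. Preliminaries

Let $\Sigma$ be a finite alphabet with a fixed linear order, and let $P_F$ be the projection onto $F\subseteq\Sigma$. A *distribution* $\Delta$ is a set of non-empty, pairwise incomparable sub-alphabets that cover $\Sigma$. Put
$$L^\Delta=\{w\in\Sigma^*\mid P_F(w)\in P_F(L)\text{ for all }F\in\Delta\}.$$
The language $L$ is *$\Delta$-decomposable* if $L^\Delta=L$. The closure $L\mapsto L^\Delta$ preserves prefix-closedness, and it preserves regularity effectively. Decomposability is preserved by intersection.

Throughout, $\mathcal P=\{\Delta_1,\dots,\Delta_l\}$ is a fixed non-empty set of distributions of $\Sigma$. Write ${\downarrow}\mathcal F$ for the family of subsets of members of $\mathcal F$. The *meet* $\Delta_0$ of $\mathcal P$ is the distribution with ${\downarrow}\Delta_0=\bigcap_{j=1}^l{\downarrow}\Delta_j$ [1]. The index $j$ always ranges over $1,\dots,l$.

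A language is *$\mathcal P$-decomposable* if it is $\Delta_j$-decomposable for all $j$. Every $\Delta_0$-decomposable language has this property. Define
$$\Phi(L)=\bigcup_j L^{\Delta_j},\qquad L^{\mathcal P}=\bigcup_{i\ge0}\Phi^i(L).$$
Membership in $L^{\Delta_j}$ needs only finitely many witnesses, so $L^{\mathcal P}$ is the least $\mathcal P$-decomposable superlanguage of $L$. It is contained in $L^{\Delta_0}$, and it is prefix-closed if $L$ is.

**Definition 1.** The set $\mathcal P$ is *exact* if every $\mathcal P$-decomposable language is $\Delta_0$-decomposable. It is *prefix-exact* if this holds for prefix-closed languages.

The reductions of [1], [2] are the exact sets with $l\ge2$ and $|\Delta_j|<|\Delta_0|$ for all $j$.

**Definition 2.** The *range problem* for $\mathcal P$ asks, given finite automata for $L$ and $K$, whether some $\mathcal P$-decomposable $M$ satisfies $L\subseteq M\subseteq K$. The *finite-state range problem* also requires $M$ to be regular. In the *prefix-closed* versions, $L$, $K$ and $M$ are prefix-closed.

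The *dependence graph* $G$ has vertex set $\Sigma$. Two distinct letters are adjacent if some member of $\Delta_0$ contains both. Thus, for two non-adjacent letters, some $\Delta_j$ has no member containing both.

We use a standard criterion (cf. [3], [4]).

**Lemma 3.** A prefix-closed language $M$ is $\Delta$-decomposable if and only if the following holds for all $u\in M$ and $a\in\Sigma$. If for each $F\in\Delta$ containing $a$ there is a word $u_F$ with $u_Fa\in M$ and $P_F(u_F)=P_F(u)$, then $ua\in M$.

*Proof:* For $u\in M$, the premise says precisely that $ua\in M^\Delta$. Since $M^\Delta$ is prefix-closed, the claim follows by induction on length. ∎

**Lemma 4.** Let $M$ be prefix-closed and $\mathcal P$-decomposable, and let $u,u'\in M$ and $a\in\Sigma$.

1. If, for some $j$, the words $u,u'$ have equal projections on all members of $\Delta_j$ containing $a$, then $ua\in M\iff u'a\in M$.
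2. If $C$ is the component of $a$ in $G$, then $P_C(u)\in M$, and $ua\in M\iff P_C(u)a\in M$.

*Proof:* Part 1 follows from Lemma 3. The language $M$ is closed under swapping consecutive letters that are non-adjacent in $G$. In part 2 we may therefore replace $u$ by $P_C(u)P_{\Sigma-C}(u)$. Now delete the letters of the second factor one at a time from the right, using part 1. ∎

## III. Some Basic Results

### A. Frames and Timings

For $R\subseteq V^A$ and a family $\mathcal F$ of subsets of $A$, put
$$R^{\mathcal F}=\{t\in V^A\mid \text{for each }F\in\mathcal F,\ t\text{ agrees on }F\text{ with some tuple of }R\}.$$

**Definition 5.** A *frame* consists of a finite set $A$, a family $\mathcal B$ of subsets of $A$, and non-empty families $\mathcal O_1,\dots,\mathcal O_l$ of subsets of $A$. A *model* over a set $V$ is a pair $(R,E)$ such that
$$E\subseteq R\subseteq V^A,\qquad R^{\mathcal B}=R,\qquad R\cap E^{\mathcal O_j}=E\ \text{ for all }j.$$
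A family $\mathcal F$ is *valid* if $R\cap E^{\mathcal F}=E$ in every model. The frame is *exact* if $\mathcal O=\bigcap_j{\downarrow}\mathcal O_j$ is valid.

In Section V, $R$ will describe the possible histories, and $E$ those after which a given event is enabled.

Restricting a model to a subset of $V$ gives a model. A failure of validity involves at most $2^{|A|}+1$ tuples, and hence boundedly many values. Exactness of a frame is therefore decidable.

The *global frame* of $\mathcal P$ has $A=\Sigma$, $\mathcal B=\varnothing$ and $\mathcal O_j=\Delta_j$. Its models are the pairs $(V^\Sigma,E)$ with $E^{\Delta_j}=E$ for all $j$.

A *timing* $t$ assigns a finite set of real numbers to each letter. Let $\omega(t)$ be the word that lists the occurrences by time, breaking ties by the order of $\Sigma$. Then $P_F(\omega(t))$ depends only on $t|_F$. Conversely, suppose that $t$ has no ties and $P_F(w)=P_F(\omega(t))$. Then $w=\omega(t')$ for a timing $t'$ without ties that agrees with $t$ on $F$, because the other occurrences fit into the gaps.

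The next proof applies the chase of [6] to timings.

**Proposition 6.** If the global frame is exact, then $\Phi^\kappa(L)=L^{\Delta_0}$ for every $L$, where $\kappa=|\Delta_0|^{|\Sigma|}$.

*Proof:* Let $\omega(t)\in L^{\Delta_0}$, where $t$ has no ties. For each $F\in\Delta_0$, choose a timing $t_F$ that agrees with $t$ on $F$ and satisfies $\omega(t_F)\in L$. Starting from the set of these $t_F$, iterate the map $E\mapsto\bigcup_jE^{\Delta_j}$. No coordinate acquires a new value, so the iteration reaches a model within $\kappa$ steps. By exactness, the final set contains $t$. By induction, $\omega$ maps the $i$-th stage into $\Phi^i(L)$. Hence $\omega(t)\in\Phi^\kappa(L)$. The reverse inclusion always holds. ∎

### B. A Graph of Computations

We use the prime encoding of register machines of Minsky [10] and Conway [11]. Fix a deterministic register machine whose sets of accepted and rejected inputs are recursively inseparable. Assign distinct odd primes to its registers, to its states, and to a clock. Let $m$ be twice the product of these primes.

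Define a partial function $f$ on the odd positive integers. It is defined at $x$ if exactly one state prime divides $x$ and that state is not halting. In that case, $f$ performs the instruction of the state on the exponents of $x$, and multiplies the result by the clock prime. On each odd residue class modulo $m$, the function $f$ is either undefined or multiplication by a fixed rational.

Let $\mathit{Acc}$ be the set of odd $x\notin\operatorname{dom}f$ divisible by the prime of the accepting state. It is a union of residue classes modulo $m$. Let $X_+$ and $X_-$ consist of the numbers whose orbits terminate inside and outside $\mathit{Acc}$, respectively. These two sets are recursively inseparable.

Call the pairs $(x,x)$ and $(x,f(x))$ *edges*. Two edges are *linked* if they have the same first coordinate or the same second coordinate. Let $J_x$ be the set of numbers whose orbits meet the orbit of $x$. Each edge has both or neither of its coordinates in $J_x$. Moreover:

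- **(G1)** If $x\in X_+$, a finite chain of linked edges joins $(x,x)$ to some $(z,z)$ with $z\in\mathit{Acc}$.
- **(G2)** If $x\notin X_+$, then $J_x\cap\mathit{Acc}=\varnothing$.
- **(G3)** If $x\in X_-$, then $J_x$ is finite.

For (G3), note that $J_x$ consists of the iterated preimages of the last point of the orbit. The fibres of $f$ are finite, and the clock exponent of that point bounds the number of iterations.

### C. Reachability in a Non-Exact Frame

The following observation turns any failure of exactness into a pair of observers.

**Lemma 7.** In a non-exact frame there are a family $\Gamma$ and incomparable sets $S_1,S_2\subseteq A$ such that $S_1\cap S_2\in\Gamma$, the family $\Gamma$ is not valid, and both $\Gamma\cup\{S_1\}$ and $\Gamma\cup\{S_2\}$ are valid.

*Proof:* Let $\Gamma$ be maximal among the downward closed, non-valid families containing $\mathcal O$. Then $A\notin\Gamma$. If $S$ is a minimal set outside $\Gamma$, then $\Gamma\cup\{S\}$ is downward closed and hence valid.

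Suppose that there is only one such $S$. Since $S\notin\mathcal O$, some $\mathcal O_j$ has no member containing $S$. Then $\mathcal O_j\subseteq\Gamma$, so $\Gamma$ is valid, a contradiction. Take two distinct minimal sets outside $\Gamma$ as $S_1$ and $S_2$. Their intersection lies in $\Gamma$ by minimality. ∎

**Proposition 8.** For a non-exact frame there are a model $(R,E)$ over a finite set $V$, a tuple $e\in E$, relations $Q_1\subseteq Q_0\subseteq\mathbb N^A$, and tuples $\tau_x\in Q_0$ computable from odd $x$, with the following properties.

1. Each $Q_i$ is a finite union of sets $\{xv\mid x>0,\ x\equiv c\pmod m\}$, where $v$ is a non-zero rational vector.
2. If $x\in X_+$, there are finite sets $Q_i'\subseteq Q_i$ such that $\tau_x\in E'$ for every model $(R',E')$ with $Q_0'\subseteq R'$ and $Q_1'\subseteq E'$.
3. If $x\notin X_+$, there are maps $h_b:\mathbb N\to V$, for $b\in A$, whose product $h$ satisfies $h(Q_0)\subseteq R$, $h(Q_1)\subseteq E$ and $h(\tau_x)\notin E$. If $x\in X_-$, the maps $h_b$ are eventually constant.

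*Proof:* Take $\Gamma,S_1,S_2$ from Lemma 7. There are a model $(R,E)$ over some $V=\{1,\dots,q\}$, a tuple $t\in R-E$, and, for each $F\in\Gamma$, a tuple $t_F\in E$ that agrees with $t$ on $F$. Put $e=t_{S_1\cap S_2}$.

For $\rho\in V^A$ and an edge $(y,z)$, define
$$\rho[y,z](b)=\begin{cases}0&\text{if }b\in S_1\cap S_2\text{ and }\rho(b)=t(b),\\ 2^{\rho(b)}z&\text{if }b\in S_2-S_1,\\ 2^{\rho(b)}y&\text{otherwise.}\end{cases}$$
Let $Q_0$ consist of all tuples $t[y,z]$ and $t_F[y,z]$. Let $Q_1$ consist of all $t_F[y,z]$, together with the $t[z,z]$ for $z\in\mathit{Acc}$. Put $\tau_x=t[x,x]$. Property 1 follows from the form of $f$ and $\mathit{Acc}$.

For property 2, let $Q_i'$ consist of the tuples of $Q_i$ built on the edges of the chain in (G1). Each $t[y,z]$ agrees with $t_F[y,z]$ on $F$, for every $F\in\Gamma$. The tuples $t[y,z]$ and $t[y,z']$ agree on $S_1$, and the tuples $t[y,z]$ and $t[y',z]$ agree on $S_2$. Since both families $\Gamma\cup\{S_i\}$ are valid, membership of $t[\cdot,\cdot]$ in $E'$ passes along the chain from its accepting end to $(x,x)$.

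For property 3, put $h_b(2^iy)=i$ for $i\in V$ and $y\in J_x$. Let $h_b$ take the value $e(b)$ everywhere else, including at $0$. Recall that $e$ and $t$ agree on $S_1\cap S_2$. Consequently,
$$h(\rho[y,z])=\begin{cases}\rho&\text{if }y,z\in J_x,\\ e&\text{otherwise.}\end{cases}$$
The assertions now follow from (G2) and (G3). ∎

## IV. Synthesis for Arbitrary Languages

**Theorem 9.** The following conditions on $\mathcal P$ are equivalent, and it is decidable whether they hold.

1. $\mathcal P$ is exact.
2. There is a number $\kappa$ such that $L^{\mathcal P}=\Phi^\kappa(L)$ for all $L$.
3. $L^{\mathcal P}$ is regular for every regular $L$.
4. $L^{\mathcal P}$ is recursive for every regular $L$.
5. The range problem for $\mathcal P$ is decidable.
6. The finite-state range problem for $\mathcal P$ is decidable.

*Proof:* If the global frame is exact, Proposition 6 gives conditions 1) to 4). Both range problems then amount to the test $L^{\Delta_0}\subseteq K$. We show that all six conditions fail if the global frame is not exact. This also proves the decidability claim.

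Apply Proposition 8 to the global frame. For $\tau\in\mathbb N^\Sigma$, let $\langle\tau\rangle$ be the word of the timing
$$b\mapsto\{i/\tau(b)\mid 1\le i\le\tau(b)\}.$$
Its Parikh vector is $\tau$, its projection onto $F$ depends only on $\tau|_F$, and $\langle n\tau\rangle=\langle\tau\rangle^n$.

Put $L=\{\langle\tau\rangle\mid\tau\in Q_1\}$. Each set in Proposition 8(1) is an arithmetic progression of multiples of one primitive integer vector. Thus $L$ is a finite union of languages $w^\alpha(w^\beta)^*$, and is regular.

Let $x\in X_+$. The pair $(\mathbb N^\Sigma,\{\tau\mid\langle\tau\rangle\in L^{\mathcal P}\})$ is a model whose second component contains $Q_1$. Hence $\langle\tau_x\rangle\in L^{\mathcal P}$.

Let $x\notin X_+$. As in the counterexamples of [1], we define a language through numbers of occurrences. Writing $\Psi$ for the Parikh map, put
$$M_x=\{w\mid h(\Psi(w))\in E\}.$$
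If $w\in M_x^{\Delta_j}$, then $h(\Psi(w))\in E^{\Delta_j}=E$. So $M_x$ is $\mathcal P$-decomposable. It contains $L$ and omits $\langle\tau_x\rangle$. For $x\in X_-$ it is regular, because the maps $h_b$ are eventually constant.

It follows that $\langle\tau_x\rangle\in L^{\mathcal P}$ if and only if $x\in X_+$. Condition 4) fails, and so do 1), 2) and 3), each of which implies it. Finally, the instance $(L,\Sigma^*-\{\langle\tau_x\rangle\})$ has no solution for $x\in X_+$ and a regular solution for $x\in X_-$. An algorithm for either range problem would separate $X_+$ from $X_-$. ∎

In particular, a set of at least two distributions, each smaller than their meet, is a reduction if and only if its range problem is decidable.

**Example 10.** We write $ab$ for $\{a,b\}$. The set $\{(ab,bc),(ac,bc)\}$ has meet $(a,bc)$. The language consisting of the empty word and the six permutations of $abc$ is decomposable for both members, but not for the meet. Synthesis is thus undecidable already for two distributions of three events.

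**Example 11.** Take the ring $(ab,bc,cd,de,ea)$, and let $\mathcal P$ consist of the five distributions obtained by merging two consecutive sub-alphabets. By [1], this set has the ring as its meet but is not a reduction. Its range problem is therefore undecidable.

On the other hand, for each letter, some member of $\mathcal P$ has the same sub-alphabets containing that letter as the ring has. By Lemma 3, $\mathcal P$ is prefix-exact. Prefix-closed languages therefore need a separate classification.

## V. Synthesis for Prefix-Closed Languages

### A. Leaks and Local Frames

Fix a letter $a$, and let $C$ be its component in $G$. A set of letters is *connected* if it induces a connected subgraph of $G$.

A *side* of a connected set $D\ni a$ is a non-empty set $H\subseteq D-\{a\}$ such that $H$ and $D-H$ are both connected. A list of sets is *visible* if every $\Delta_j$ has a member that contains $a$ and meets every set in the list.

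**Definition 12.** A *leak* at $a$ consists of a connected set $D\ni a$, disjoint sides $H_1,\dots,H_p$ of $D$, and a letter $d\in H_1$ not adjacent to $a$, such that:

- $D-\{d\}$ is connected and has $H_1-\{d\}$ as a side;
- $(H_1,\dots,H_p)$ is visible, but $(H_1-\{d\},H_2,\dots,H_p)$ is not.

Let $A$ be the set of letters other than $a$ that lie in a block of $G$ containing $a$. Here bridges count as blocks. Call the components of $C-(A\cup\{a\})$ *branches*. By the block decomposition of a graph, each branch has exactly one neighbour outside itself, and that neighbour lies in $A$.

For $b\in A$, let $H_b$ consist of $b$ and the branches attached to $b$. The sets $H_b$ are sides of $C$, and they partition $C-\{a\}$. Each $F\in\Delta_0$ is a clique of $G$. It is therefore disjoint from $C$, or contained in $A\cup\{a\}$, or contained in one branch together with its neighbour.

Put $\pi(F)=\{b\in A\mid F\cap H_b\ne\varnothing\}$. The *local frame* at $a$ has the underlying set $A$ and the families
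$$\mathcal B=\{F-\{a\}\mid F\in\Delta_0,\ F\subseteq A\cup\{a\}\},\qquad \mathcal O_j=\{\pi(F)\mid a\in F\in\Delta_j\}.$$

**Theorem 13.** The following conditions on $\mathcal P$ are equivalent, and it is decidable whether they hold.

1. $\mathcal P$ is prefix-exact.
2. No letter has a leak, and every local frame is exact.
3. $L^{\mathcal P}$ is regular for every prefix-closed regular $L$.
4. The prefix-closed range problem for $\mathcal P$ is decidable.
5. The prefix-closed finite-state range problem for $\mathcal P$ is decidable.

**Example 14.** For $\{(abd,bcd),(abc,cd)\}$, the graph $G$ is the path $a,b,c,d$. The side $\{c,d\}$ is visible from $a$, whereas $\{c\}$ is not. This is a leak, so synthesis is undecidable even for prefix-closed languages.

The rest of this section proves Theorem 13.

### B. Sufficiency of the Criterion

**Lemma 15.** Suppose that there is no leak at $a$. Then no branch is visible. Moreover, $S\cup\{a\}\in{\downarrow}\Delta_0$ for every set $S$ in the family $\mathcal O$ of the local frame.

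*Proof:* A branch $Y$ is a side of $C$. Choose a spanning tree of $Y$ rooted at a letter $y$ adjacent to $A$. Starting with $D=C$, delete non-root leaves one at a time from both $Y$ and $D$. The set $D$ stays connected, what remains of $Y$ is a side of it, and no deleted letter is adjacent to $a$. As there is no leak, each deletion preserves visibility. But $\{y\}$ is not visible, because $y$ is not adjacent to $a$. So $Y$ is not visible.

If $S\in\mathcal O$, the list $(H_b)_{b\in S}$ is visible. Prune each of its sets in the same way, along a spanning tree rooted at $b$. The pruned sets remain sides, because $(A\cup\{a\})-\{b\}$ is connected for each $b\in A$. Hence $(\{b\})_{b\in S}$ is visible, which means that $S\cup\{a\}\in{\downarrow}\Delta_0$. ∎

**Proposition 16.** If no letter has a leak and every local frame is exact, then $\mathcal P$ is prefix-exact.

*Proof:* Suppose that $M$ is prefix-closed and $\mathcal P$-decomposable, but not $\Delta_0$-decomposable. Bounding the number of occurrences of a letter preserves the first two properties. We may thus take $M$ finite, and then with as few words as possible.

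By Lemma 3 there are $u\in M$ and a letter $a$ with $ua\notin M$, and words $u_F$ with $u_Fa\in M$ and $P_F(u_F)=P_F(u)$ for $a\in F\in\Delta_0$. We use the notation of Section V-A for this $a$. By Lemma 4(2), we may assume that these words lie in $C^*$.

Let $r$ be the number of $a$'s in $u$, and let $M'$ consist of the words of $M$ with at most $r$ occurrences of $a$. It contains $u$ and the $u_F$, but not the $u_Fa$. By minimality, $M'$ is $\Delta_0$-decomposable.

*Step 1: branches do not affect the enabling of $a$.* Let $w,w'\in M'\cap C^*$ have the same projection onto $A\cup\{a\}$. We claim that
$$wa\in M\iff w'a\in M.\tag{1}$$
Choose timings of $w$ and $w'$ that agree on $A\cup\{a\}$, and pass from one to the other by changing one branch at a time. Each member of $\Delta_0$ meets at most one branch, so all intermediate words belong to $M'$. Consecutive words agree after one branch is erased. That branch is not visible, so Lemma 4(1) applies. This proves (1).

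*Step 2: a model of the local frame.* Let $V$ be the set of finite sets of reals. Regard $t\in V^A$ as a timing by placing $a$ at the times $1,\dots,r$. Put
$$R=\{t\mid P_F(\omega(t))\in P_F(M')\text{ for all }F\in\Delta_0\text{ with }F\subseteq A\cup\{a\}\}.$$
Clearly $R^{\mathcal B}=R$.

For each $b\in A$, choose $y_b\in P_{H_b}(M')$ with the largest number of $b$'s. Obtain $\theta(t)$ from $\omega(t)$ as follows. Immediately before the $i$-th $b$, insert the maximal $b$-free factor that immediately precedes the $i$-th $b$ in $y_b$. This is possible for $t\in R$, because $\mathcal B$ covers $A$ and so $\omega(t)$ has no more $b$'s than $y_b$.

For $t\in R$, the word $P_{H_b}(\theta(t))$ is a prefix of $y_b$. Hence $\theta(t)\in M'^{\Delta_0}=M'$. Moreover, for any $F\subseteq\Sigma$, the word $P_F(\theta(t))$ depends only on $t|_{\pi(F)}$. By Lemma 3, setting
$$E=\{t\in R\mid\theta(t)a\in M\}$$
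makes $(R,E)$ a model.

*Step 3: the contradiction.* Choose timings $t$ and $t_F$ for the projections of $u$ and $u_F$ onto $A\cup\{a\}$, with $a$ at the times $1,\dots,r$, so that $t_F$ agrees with $t$ on $F$. They belong to $R$. By (1), $t\notin E$ and $t_F\in E$. By Lemma 15, each $S\in\mathcal O$ lies in some $F\in\Delta_0$ containing $a$. Hence $t\in R\cap E^{\mathcal O}$, contrary to exactness. ∎

### C. Storing Bits in the Order of Events

The languages $M_x$ of Section IV need not be prefix-closed. We now store data in the order of events instead of in their numbers.

Fix a connected set $D\ni a$, and put $k=|\Sigma|$. Let $Z_X$ be the word that lists the letters of $X$ in order. For a side $H$ of $D$, define
$$\gamma_D(H,0)=Z_H^{2k}Z_{D-H}^{2k},\qquad \gamma_D(H,1)=Z_{D-H}^{2k}Z_H^{2k}.$$
These two words have the same projection onto any set disjoint from $H$.

A *segment* is a word over $D$ with $2k$ occurrences of each letter of $D$. A *round* consists of a fixed number of segments followed by $Z_D^ka$. Its last letter is called its *test*. Let $W$ be a set of *code words*, each a non-empty concatenation of rounds. Let $\overline W$ be its prefix closure, and put
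$$N=\overline W^{\Delta_0}.$$
The language $N$ is prefix-closed and $\mathcal P$-decomposable.

The $i$-th occurrence of a letter belongs to the same round, and to the same part of that round, in every code word that contains it. We assign occurrences in words of $N$ to rounds and segments in the same way. For $w\in N$ and $F\in\Delta_0$, fix $w_F\in W$ such that $P_F(w)$ is a prefix of $P_F(w_F)$.

**Lemma 17.** Let $w\in N$ contain the $r$-th test. Then all occurrences in the segments of the first $r$ rounds appear in $w$ before that test.

Consider one of these segments. Let $D'\subseteq D$ be connected and contain $a$, and let $H$ be a side of $D'$. Suppose that, in every code word containing it, the segment projects onto $D'$ as $\gamma_{D'}(H,0)$ or $\gamma_{D'}(H,1)$. Then there is a bit $\beta$, called the bit of $w$ in this segment, such that:

1. $w_F$ has the bit $\beta$ in this segment whenever $F\in\Delta_0$ meets both $H$ and $D'-H$;
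2. for every $c\in H$, the $k$-th $c$ of the segment precedes its $k$-th $a$ in $w$ if and only if $\beta=0$.

*Proof:* Two adjacent letters lie in some $F\in\Delta_0$, and their occurrences in $w$ follow the order in $w_F$. Let $c$ be at distance $\delta\le k-1$ from $a$ within $D$. By induction on $\delta$, the $(k-\delta)$-th $c$ in the factor $Z_D^k$ of round $r$ precedes the test in $w$. This proves the first assertion.

Now count occurrences within the given segment. Suppose that $c,c'$ are adjacent and lie both in $H$ or both in $D'-H$. Then the $i$-th $c$ precedes the $(i+1)$-th $c'$ in every code word, and hence in $w$.

Let $F\in\Delta_0$ contain $c_0\in H$ and $c_1\in D'-H$. Such an $F$ exists because $D'$ is connected. Suppose that $w_F$ has the bit $0$. Following paths of at most $k-1$ edges inside $H$ and inside $D'-H$, we obtain the following order in $w$, for every $c\in H$:
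$$k\text{-th }c\ <\ 2k\text{-th }c_0\ <\ \text{first }c_1\ \le\ k\text{-th }a.$$
If $w_F$ has the bit $1$, the symmetric argument puts the $k$-th $a$ before the $k$-th $c$. Both claims follow. ∎

In a word of $N$, no letter of $D$ runs more than a bounded number of rounds ahead of another. Indeed, this holds for adjacent letters, and $D$ is connected. If $W$ is regular, a finite automaton can therefore check membership in $N$ and read the bits, round by round, using Lemma 17(2).

We also use the following classical fact [12]. If a relation on $\mathbb N$ is definable in Presburger arithmetic, then the binary expansions of its tuples, padded to any common length and read in parallel, form a regular language.

### D. Necessity of the Criterion

**Proposition 18.** Suppose that some letter $a$ has a leak or a non-exact local frame. Then there are a prefix-closed regular language $L$, and prefix-closed regular languages $K_x$ computable from $x$, with the following properties. If $x\in X_+$, then $L^{\mathcal P}\not\subseteq K_x$. If $x\in X_-$, then the instance $(L,K_x)$ has a prefix-closed regular solution.

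*Proof:* **Case 1: the local frame at $a$ is not exact.** Apply Proposition 8 to this frame. Put $D=C$ and $Q=Q_0^{\mathcal B}\subseteq\mathbb N^A$. Both $Q$ and $Q_1$ are Presburger definable.

For $n\ge1$ and $\tau\in Q$ with entries below $2^n$, define a code word $\mathrm{cd}_n(\tau)$ with $n$ rounds. Round $i$ has two segments $\gamma_D(H_b,\cdot)$ for each $b\in A$. One carries the $i$-th binary digit of $\tau(b)$. The other carries a *flag*, which is $1$ exactly when $i=n$. For fixed $n$, the projection of $\mathrm{cd}_n(\tau)$ onto $F$ depends only on $\tau|_{\pi(F)}$.

Let $W$ be the set of these code words. Let $L$ consist of their proper prefixes and the words $\mathrm{cd}_n(\tau)$ with $\tau\in Q_1$. Let $K_x$ consist of the words that have no prefix of the form $\mathrm{cd}_n(\tau_x)$. All these languages are regular, and $L$ and $K_x$ are prefix-closed.

Let $x\in X_+$. Put
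$$R_n=Q\cap\{0,\dots,2^n-1\}^A,\qquad E_n=\{\tau\in R_n\mid \mathrm{cd}_n(\tau)\in L^{\mathcal P}\}.$$
Every code word without its final $a$ belongs to $L$. By Lemma 3, $(R_n,E_n)$ is therefore a model over $\{0,\dots,2^n-1\}$. For large $n$, Proposition 8(2) gives $\mathrm{cd}_n(\tau_x)\in L^{\mathcal P}$.

Let $x\in X_-$, and take $h$ from Proposition 8(3). For $w\in N$ containing the $r$-th test, define $g_r(w)\in V^A$ as follows. If the flag of $b$ in round $r$ is $1$, coordinate $b$ is the value of $h_b$ at the number formed by the first $r$ digits of $b$. Otherwise it is $e(b)$.

We claim that $g_r(w)\in R$. Let $B=F-\{a\}\in\mathcal B$ and $w_F=\mathrm{cd}_n(\tau)$, so that $n\ge r$. For $b\in B$ we have $F\cap H_b=\{b\}$. Also $F\ne\{b\}$, because $b$ has a neighbour and the members of $\Delta_0$ are incomparable. By Lemma 17(1), $g_r(w)$ agrees on $B$ with $e$ if $n>r$, and with $h(\tau)$ if $n=r$. In both cases it agrees on $B$ with a tuple of $R$. Thus $g_r(w)\in R^{\mathcal B}=R$.

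Define
$$M_x=\{w\in N\mid g_r(w)\in E\text{ whenever }w\text{ contains the }r\text{-th test}\}.$$
This language is prefix-closed. It is regular because the $h_b$ are eventually constant. Since $e\in E$, $h(Q_1)\subseteq E$ and $h(\tau_x)\notin E$, we have $L\subseteq M_x\subseteq K_x$.

Let $w\in M_x^{\Delta_j}$. Then $w\in N$. Suppose that $w$ contains the $r$-th test. For $a\in F\in\Delta_j$, the word $P_F(w)$ determines $g_r(w)$ on $\pi(F)$, by Lemma 17(2). Hence $g_r(w)\in R\cap E^{\mathcal O_j}=E$. So $w\in M_x$, and $M_x$ is a solution.

**Case 2: there is a leak $D,H_1,\dots,H_p,d$ at $a$.** We store an edge on the side $H_1$, and let $d$ reveal only one of its two coordinates.

A code word $\mathrm{cd}_n(\mu,z,x_1,x_2)$ has $n$ rounds. It is specified by a *mode* $\mu\in\{1,2\}$, bits $z=(z_2,\dots,z_p)$, and an edge $(x_1,x_2)$ with entries below $2^n$. If $p=1$, the empty vector $z$ counts as $0$. Round $i$ has the following segments:

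- the segment $\gamma_D(\{d\},\mu-1)$;
- the segments $\gamma_D(H_s,z_s)$, for $s=2,\dots,p$;
- for each $\nu\in\{1,2\}$, two *data segments*, carrying the $i$-th digit of $x_\nu$ and a flag as in Case 1.

A data segment with bit $\beta$ is $\gamma_D(H_1,\beta)$ if $\nu=\mu$. Otherwise it is the same word with all $d$'s moved to the end. In both cases, erasing $d$ leaves $\gamma_{D-\{d\}}(H_1-\{d\},\beta)$, so Lemma 17 applies.

Let $W$ be the set of these code words. Let $L$ consist of their proper prefixes, the code words with $z\ne0$, and the code words with $x_1=x_2\in\mathit{Acc}$. Let $K_x$ consist of the words that have no prefix of the form $\mathrm{cd}_n(1,0,x,x)$. Again all these languages are regular, and $L$ and $K_x$ are prefix-closed.

Among code words with $z=0$ and a fixed $n$, two moves preserve membership in $L^{\mathcal P}$.

*Changing the mode.* The two words agree after $d$ is erased. Since $d$ is not adjacent to $a$, Lemma 4(1) applies.

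*Changing the edge while keeping $\mu$ and $x_\mu$.* Choose $\Delta_j$ in which no member containing $a$ meets all of $H_1-\{d\},H_2,\dots,H_p$. Let $a\in F\in\Delta_j$. If $F$ misses some $H_s$ with $s\ge2$, then setting $z_s=1$ in the new word gives a word of $L$ with the same projection onto $F$. Otherwise $F$ misses $H_1-\{d\}$. Then the data segments with $\nu\ne\mu$ project onto $F$ independently of their bits, so the old and new words have the same projection. Lemma 3 applies.

These moves connect linked edges. By (G1), if $x\in X_+$, then $\mathrm{cd}_n(1,0,x,x)\in L^{\mathcal P}$ for large $n$.

Now let $x\in X_-$, and let $w\in N$ contain the $r$-th test. By Lemma 17(1), the data bits of its first $r$ rounds all agree with those of one code word. So the two flags in round $r$ are equal, and if they are $1$, the digits form an edge. Call the test *forbidden* if these flags are $1$, the bits $z$ of round $r$ are $0$, and the edge has its coordinates in $J_x$.

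Let $M_x$ consist of the words of $N$ without a forbidden test. It is prefix-closed, and it is regular by (G3). By (G2), $L\subseteq M_x\subseteq K_x$.

Fix $j$. By visibility, some $F\in\Delta_j$ contains $a$ and meets all the $H_s$. We show that, for $w\in N$, the word $P_F(w)$ determines whether the $r$-th test is forbidden. By Lemma 17(2), it determines the bits $z$. If $F$ meets $H_1-\{d\}$, it also determines all the data bits.

Otherwise $d\in F$, and $P_F(w)$ determines the mode bits. Choose a neighbour $d'\in H_1$ of $d$, and $F'\in\Delta_0$ containing both. By Lemma 17(1), the mode of $w$ in each of the first $r$ rounds is the mode $\mu$ of $w_{F'}$. Hence $d$ and $d'$ alternate in the data segments of $w$ with $\nu=\mu$. In these segments the path argument for Lemma 17(2) applies to $c=d$ as well, along a path that starts with $d,d'$. Thus $P_F(w)$ determines a flag of round $r$ and the digits of $x_\mu$. One coordinate suffices to decide whether an edge has its coordinates in $J_x$.

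Since $M_x^{\Delta_j}\subseteq N$, it follows that $M_x^{\Delta_j}=M_x$. So $M_x$ is a solution. ∎

*Proof of Theorem 13:* Condition 2) implies 1) by Proposition 16. Under 1), we have $L^{\mathcal P}=L^{\Delta_0}$ for every prefix-closed $L$, which gives 3), 4) and 5).

Suppose that 2) fails, and take $L$ and $K_x$ from Proposition 18. An algorithm for either prefix-closed range problem would separate $X_+$ from $X_-$. If the fixed language $L^{\mathcal P}$ were regular, the test $L^{\mathcal P}\subseteq K_x$ would do the same. Thus 3), 4) and 5) all fail.

Finally, condition 2) is decidable, because there are finitely many candidate leaks and exactness of a frame is decidable. ∎

## VI. Conclusions

Synthesis between regular bounds for several distributions is decidable precisely when they can be replaced by their meet. This holds for arbitrary languages and for prefix-closed languages, provided that the replacement is judged within the same class. Example 11 shows that the two boundaries differ. Validating a reduction therefore also certifies that iterated decomposition closure terminates, while refuting a candidate with the correct meet and sizes proves that its range problem is undecidable. We have not optimized the bound in Proposition 6, and we have not determined the complexity of testing prefix-exactness.
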